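# Dynamic Information Acquisition in Gaussian Games: A Sharp Threshold for Uniqueness

Claude

*Autonomous unpublished manuscript*

**Abstract**

In most models of games with endogenous attention, players fix their attention before seeing any signal. We let attention respond to what has been learned. Players have quadratic payoffs and sequentially sample arbitrarily correlated Gaussian sources, with private noise, divisible attention and convex costs. Let $r<1$ measure strategic complementarity. There is always an equilibrium with non-adaptive attention and linear actions. We show that if $r\le 1/2$, every equilibrium has the same average actions as this one. This covers linear Cournot and Bertrand oligopolies with concave industry profit. The threshold is sharp: for every $r\in(1/2,1)$ there is a Gaussian beauty contest, with infinitely many dates and states and with privately drawn sources, in which sequential attention sustains aggregate fluctuations that fundamentals do not explain. When interactions are symmetric, such equilibria are never local minima of the game's potential, and under a moment condition they cannot arise with one or two states.

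JEL codes: C72, D83, D84

Keywords: Information Acquisition, Sequential Sampling, Beauty Contests, Equilibrium Uniqueness, Sunspots

## 1 Introduction

A firm that is about to set its price consults customer surveys, supplier quotes and the trade press. These sources tell it about demand. They also tell it what its rivals are likely to believe, since the rivals read them too. The firm does not consult everything at once: an unexpected survey result may send it back to the trade press, while a dull one may end its research.

This last feature is absent from the standard theory of attention in games. There, each player chooses a precision for every source, observes the signals and acts. With quadratic payoffs and Gaussian uncertainty, the theory delivers a unique linear equilibrium (Myatt and Wallace (2012)), on which its comparative statics and welfare results rest.

For a single decision-maker with quadratic loss, fixing attention in advance costs nothing, because Gaussian posterior variances do not depend on signal realizations. In a game this reasoning is circular. If her rivals' attention reacts to news, their average action is a nonlinear function of the state. A player must then predict something that is not Gaussian, and she may want her own attention to react to news. Liang, Mu and Syrgkanis (2018, Section 13) avoid the circle by a conditional independence assumption, under which each player cares about one exogenously given state whatever her rivals do. That assumption excludes the firm above, which may study the bias of a source because its rivals are exposed to it.

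We ask when the linear equilibrium remains the only one without such an assumption. In our model, players with quadratic payoffs interact on a network and privately sample Gaussian sources over time. Sources may be arbitrarily correlated across players and dates, and states may be persistent or changing. Attention is divisible and subject to convex costs and constraints. Attention and actions can depend on past signals in any way, as long as actions are square-integrable. Complementarity is measured by a number $r<1$, which in a beauty contest is the weight on the average action.

If attention cannot adapt, $r<1$ suffices for uniqueness of average actions (Theorem 1). Our main result is that with sequential attention the critical value is $1/2$:

(a) If $r\le 1/2$, every equilibrium has the same average actions and the same linear action rule, in every informational environment of the model (Theorem 2).

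(b) For every $r\in(1/2,1)$, some beauty contest has an equilibrium in which at least a third of the variance of the average action is not explained by fundamentals (Theorem 3). All states and noises in this example are Gaussian, and no signal is public. It uses infinitely many dates and states, and players differ in the sources they can read.

The first result comes from an exact reformulation of a player's problem, given in Sections 3 and 5. Any strategy can be described by a random affine function of the state, whose slope is set by attention and whose intercept is set by the action. The player's loss is the squared distance between this function and the change in her target caused by her rivals' departure from linear play, plus a non-negative term for misallocated attention and a constant.

The second result comes from a self-sustaining chain. Players concentrate on one news outlet today because only concentrated reading lets them find out which outlet will be popular tomorrow. Section 7 shows how adaptive sampling creates these increasing returns out of Gaussian signals.

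Section 8 shows that the linear equilibrium is still singled out for every $r<1$ when interactions are symmetric. No equilibrium with different average actions is a local minimum of the potential (Theorem 4). With at most two states and a moment condition, no such equilibrium exists (Theorem 5). Section 9 applies the results to oligopoly, to teams, and to the optimality of myopic attention in beauty contests.

## 2 Related Literature

### 2.1 Dynamic Information Acquisition

Our starting point is Liang, Mu and Syrgkanis (2018), henceforth LMS. They and Liang, Mu and Syrgkanis (2022) study a decision-maker who samples correlated Gaussian sources. Corollary 1 of LMS shows that attention is myopic in every equilibrium of a game, given conditional independence and a separable or symmetric environment. We impose neither condition. In exchange we require quadratic payoffs and divisible attention, so the two results are not nested. That one agent with quadratic loss can schedule Gaussian measurements in advance goes back to Meier, Peschon and Dressler (1967).

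### 2.2 Attention in Games

With exogenous information, uniqueness for $r<1$ is known from Radner (1962) and, in much greater generality, Miyashita and Ui (2024). Attention chosen before any signal is seen is studied by Hellwig and Veldkamp (2009), Myatt and Wallace (2012, 2019) and Colombo, Femminis and Pavan (2014). Edhan and Isopi (2026) prove uniqueness with heterogeneous players and examine the restrictions on action rules that exclude nonlinear equilibria. Theorem 1 is the counterpart of these results in our setting. Our contribution lies in Theorems 2 to 5, which concern adaptive attention.

Multiplicity or non-fundamental volatility is known to arise from indivisible public signals (Hellwig and Veldkamp (2009)) and from flexibly designed signals (Yang (2015), Morris and Yang (2022), Denti (2023), Hébert and La'O (2023)). Theorem 3 uses neither. Liao and Szkup (2026) allow information acquisition after an initial signal in a global game with binary actions.

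### 2.3 Methods

Lemma 1 is a version, with exact remainder, of the sequential Cramér–Rao inequality of Wolfowitz (1947). For finitely many players, $r\le1/2$ says that the sum of payoffs in Section 9.1 is concave, a condition used for no-regret learning by Even-Dar, Mansour and Nadav (2009). The contraction in Theorem 1 is the splitting of Lions and Mercier (1979). Bounding agreement between independent observers by hypercontractivity, as we do for Theorem 3, follows Bogdanov and Mossel (2011). Theorems 4 and 5 adapt the scaling argument of Derrick (1964); Colding and Minicozzi (2012) also use translations and dilations to study stability under a Gaussian weight.

## 3 Benchmark Case: One State and One Action

A continuum of players learn about $\theta\sim\mathcal N(0,1)$ over several rounds, paying $u^2$ per unit of precision. Let $q$ be the total precision a player buys and $X$ the precision-weighted sum of her signals, so her posterior mean is $X/(1+q)$. She then chooses $a$ and loses $(a-y)^2$, where $y=(1-r)\theta+r\bar a$ and $\bar a$ is the average action.

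Suppose $q^*=1/u-1/(1-r)$ is positive and feasible. In the linear equilibrium, everyone buys $q^*$ and plays $uX$. The average action is $uq^*\theta$ and the target is $u(1+q^*)\theta$.

Now let the average action be $uq^*\theta+p(\theta)$ for an arbitrary square-integrable function $p$. For any strategy, define
$$\phi=(a-uX)+u(q-q^*)\theta,\qquad Z=u(X-q\theta).$$
Then $a-y=(\phi-rp)+(Z-u\theta)$. The variable $Z$ has mean zero given $\theta$, and $\mathbb E Z^2=u^2\,\mathbb Eq$ is the expected cost of attention. The variable $Z-u\theta$ has mean zero given the player's signals, so it is orthogonal to $a$. Expanding the square gives
$$\mathbb E(a-y)^2+u^2\,\mathbb Eq=\mathbb E(\phi-rp)^2+\text{a term the player does not control}.$$

The linear strategy has $\phi=0$ and is always available. A best response therefore satisfies $\mathbb E\phi^2\le 2r\,\mathbb E[\phi p]$. In equilibrium $p=\mathbb E[\phi\mid\theta]$, so
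$$\mathbb Ep^2\le\mathbb E\phi^2\le 2r\,\mathbb Ep^2 .$$
For $r<1/2$ this forces $p=0$. Section 6 extends this argument to every environment.

## 4 General Model

### 4.1 Setup

*States.* The state $\xi=(\xi_1,\dots,\xi_d)$ has independent standard normal coordinates, with $1\le d\le\infty$. A *Gaussian variable* is a finite linear combination of them. We identify it with its coefficient vector, and a prime denotes transpose.

*Players and sources.* There are $N$ groups, each a continuum of players. At each date $t=1,2,\dots$ there is a finite set $K_t$ of sources. A source available at several dates is listed once for each, and $K^t=K_1\cup\dots\cup K_t$.

At the outset, each player privately draws a *type* from her group's distribution on a compact metric space. Source $k$ reports to her on a Gaussian variable $\theta_k$, which may depend on her group and type. For each $k$, this dependence is continuous and involves a fixed finite set of coordinates. The usual model has one type per group.

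*Attention.* A player who pays attention $q_k\ge0$ to source $k$ privately observes
$$X_k=q_k\theta_k+\sqrt{q_k}\,\epsilon_k .$$
The noises are standard normal. Noises and types are independent of each other, across players, and of the state. In group $i$, the path $q=(q_k)$ must lie in a non-empty convex set $Q_i$ that is compact in the product topology. It costs $C_i(q)$, where $C_i$ is continuous and convex.

*Strategies.* A player's history consists of her type, a private randomization device and her signals so far. At each date a strategy chooses attention to $K_t$, and then, after the signals arrive, an action $a_t\in\mathbb R$. Both are measurable functions of the history, and $q\in Q_i$ along every history. Dates carry weights $\pi_t\ge0$, and statements about actions refer to dates with $\pi_t>0$. Write
$$\langle x,y\rangle=\sum_t\pi_t\,\mathbb E[x_ty_t],\qquad \|x\|^2=\langle x,x\rangle,$$
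summing also over groups when $x$ and $y$ are profiles. We require $\|a\|<\infty$.

*Payoffs.* A profile assigns a strategy to each group. The average action of group $i$ is $\bar a_{it}=\mathbb E[a_{it}\mid\xi]$. A member of group $i$ minimizes the loss
$$\|a-y_i\|^2+\mathbb E\,C_i(q),\qquad y_{it}=\omega_{it}+\sum_jR_{ij}\bar a_{jt}.$$
The fundamentals $\omega_{it}$ are Gaussian variables with $\|\omega\|<\infty$. Non-zero means would only shift actions by constants. In an *equilibrium*, each group's strategy minimizes this loss given its target $y_i$.

Let $r$ be the largest eigenvalue of $(R+R')/2$. We maintain the following assumption.

**Assumption 1.** $r<1$.

### 4.2 Interpretations

*Beauty contests.* With one group, $R=r$ is the weight on the average action.

*Finitely many players.* If $R_{ii}=0$, group $i$ can be read as a single player. Actions are independent given $\xi$, so replacing her average action by her realized action in others' targets adds a term they cannot affect.

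*Timing.* The weight $\pi_t$ can be a discount factor or, as in LMS, the probability that the game is played at date $t$. The sets $Q_i$ can express per-period capacity or a total budget, and a player stops sampling by choosing zero attention. Fundamentals and sources can follow any Gaussian process.

## 5 A Reduction of the Player's Problem

Fix a group and a *Gaussian target*, meaning a sequence $y^*$ of Gaussian variables with $\|y^*\|<\infty$. For a given type, let $A_t(q)=\sum_{k\in K^t}q_k\theta_k\theta_k'$. The posterior variance of $y_t^*$ is
$$V_t(q)=y_t^{*\prime}(I+A_t(q))^{-1}y_t^*.$$
An *optimal plan* for this type minimizes $\sum_t\pi_tV_t(q)+C(q)$ over $Q$. Select one, $q^*$, for each type, and set
$$\ell_t=(I+A_t(q^*))^{-1}y_t^*,\qquad u_{tk}=\theta_k'\ell_t .$$
The *linear strategy* follows $q^*$ and plays the posterior mean $\sum_{k\in K^t}u_{tk}X_k$. Denote its average action by $\bar a^*$.

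Two quantities measure how far another strategy is from the linear one:
$$\phi_t=\Big(a_t-\sum_{k\in K^t}u_{tk}X_k\Big)+\sum_{k\in K^t}u_{tk}(q_k-q_k^*)\theta_k, \tag{1}$$
$$D(q)=C(q)-C(q^*)-\sum_t\pi_t\sum_{k\in K^t}u_{tk}^2(q_k-q_k^*). \tag{2}$$
Given the history, $\phi_t$ is an affine function of the state. We write $f_t$ for its intercept, the first bracket in (1).

**Lemma 1.** *For each type, $D$ is finite, convex and non-negative, with $D(q^*)=0$. Every strategy satisfies $\mathbb E[\phi\mid\xi]=\bar a-\bar a^*$. For any sequence $h$ of functions of the state with $\|h\|<\infty$, its loss against the target $y^*+h$ is*
$$\|\phi-h\|^2+\mathbb E\,D(q)+\kappa(h), \tag{3}$$
*where $\kappa(h)$ does not depend on the strategy.*

Taking $h=0$ shows that the linear strategy is a best response to a Gaussian target among all strategies. Call a strategy *non-adaptive* if its attention does not depend on signals.

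**Theorem 1 (Linear Equilibrium).** *There is an equilibrium in linear strategies. All equilibria in non-adaptive strategies have the same average actions.*

From now on, $y^*$, $\bar a^*$, $u$, $\phi$ and $D$ refer to a fixed linear equilibrium. For any profile we write $p=\bar a-\bar a^*$.

## 6 Uniqueness

**Definition 1.** An equilibrium is *essentially linear* if $\bar a=\bar a^*$ and, with probability one, each player's realized attention path is an optimal plan for $y_i^*$ and her actions are $\sum_{k\in K^t}u_{tk}X_k$.

When optimal plans are unique, for instance under strictly convex costs, such an equilibrium coincides with the linear one almost surely.

**Theorem 2 (Uniqueness).** *If $r\le1/2$, every equilibrium is essentially linear.*

As in the benchmark, the proof compares each group's strategy with its linear strategy. By Lemma 1, an equilibrium satisfies
$$\sum_i\big(\|\phi_i\|^2+\mathbb ED_i\big)\le2\langle p,Rp\rangle\le 2r\|p\|^2. \tag{4}$$
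The left side is at least $\|p\|^2$, which settles $r<1/2$. The boundary case, which includes Cournot competition, requires a second deviation (Appendix B).

The same comparison applies to approximate equilibria. If $r<1/2$ and each group is within $\varepsilon_i$ of its minimal loss, then $\|\bar a-\bar a^*\|^2\le\sum_i\varepsilon_i/(1-2r)$, whatever the informational environment.

## 7 A Counterexample above One Half

When two targets are both Gaussian, Lemma 1 can be applied at each of them, and the factor 2 in (4) disappears. When one is not Gaussian, the lemma applies only once. The next result shows that this loss is unavoidable.

**Theorem 3 (Sharpness).** *For every $r\in(1/2,1)$ there is a one-group game with $R=r$, infinitely many dates, states and types, and no attention cost, which has an equilibrium with $\bar a\ne\bar a^*$. Fundamentals depend on only some coordinates of the state. At every action date after the first, at least one third of the variance of $\bar a_t$ remains after conditioning on all of those coordinates.*

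The game proceeds in stages, with discount factor $\delta$. At each stage a player divides her attention between two outlets. Each carries a signal of small precision $\sigma$ about one component of the current fundamental. By diminishing returns, an even split gains about $\sigma^2/2$ over reading one outlet, and the linear equilibrium splits evenly.

Each stage also has a large table of payoff-irrelevant Gaussian entries, with a Gaussian score for each row and each column. One outlet previews the row scores and the other previews the column scores. After the preview, a player can read a limited number of whole rows or columns. Only then does she learn the scores accurately.

In the equilibrium we construct, players use the table to agree on the next stage's outlet. They could, for example, follow the sign of the entry in the top-scoring row and column. A full preview of the rows puts the top row on a short enough reading list, and so does a full preview of the columns for the top column. Half a preview of each achieves neither.

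Knowing which outlet the others will read is worth about $r\sigma^2$ in the next stage. So players give up the even split whenever $\delta r>1/2$. Appendix C turns this comparison into an exact equilibrium.

## 8 Symmetric Interactions

Suppose that $R$ is symmetric, as it is in any beauty contest. The game then has the potential
$$P=\sum_i\big(\|a_i-\omega_i\|^2+\mathbb EC_i\big)-\langle\bar a,R\bar a\rangle .$$

**Theorem 4 (No Other Local Minimum).** *Let $R$ be symmetric, with $r<1$.*

*(a) The linear equilibrium minimizes $P$ over all profiles, and every minimizer has average action $\bar a^*$.*

*(b) If a profile does not minimize $P$, there are profiles with strictly lower potential whose average actions are arbitrarily close to its own.*

The natural way to lower the potential is to shrink $\phi$ toward zero. A player cannot do this directly, because with less attention she may lack the information on which her strategy relies. She can, however, run her strategy on a simulated state $\alpha\xi+\mu$ with $\alpha<1$, which needs only a fraction $\alpha^2$ of the attention. If $\mu$ is drawn so that the simulated state is again standard normal, the excess potential is multiplied by at most $\alpha^2$ on average. We show that it falls for some $\alpha$ and $\mu$ that barely change average actions.

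A *best-response sequence* $b^0,b^1,\dots$ starts from a conjecture $b^0$ about average actions, with $\|b^0\|<\infty$. Each $b^{n+1}$ is the average action of a profile of best responses to the targets $\omega+Rb^n$.

**Corollary 1.** *Let $R$ be symmetric and positive semi-definite, with $r<1$. Every best-response sequence satisfies*
$$\|b^n-\bar a^*\|^2\le\frac r{1-r}\|b^0-\bar a^*\|^2\quad\text{for all } n\ge1.$$
*If $b\ne\bar a^*$ is the average action of an equilibrium, every neighborhood of $b$ contains a non-empty open set of conjectures from which no best-response sequence has $b$ as a limit point.*

With few states, the same deviation gives outright uniqueness. Let $\bar q_k$ be the largest feasible attention to source $k$, and let $\Lambda_t=1+\sum_{k\in K^t}\bar q_k\max\operatorname{Var}(\theta_k)$, with maxima taken over groups and types.

**Theorem 5 (At Most Two States).** *Let $R$ be symmetric, with $r<1$. If $d\le2$ and $\sum_{i,t}\pi_t\Lambda_t^2\operatorname{Var}(\omega_{it})<\infty$, every equilibrium is essentially linear.*

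The moment condition holds with a finite horizon. It also holds with fixed sources and fundamentals, bounded capacity per period and geometric weights. So Theorem 5 covers the benchmark of Section 3, and the environment of one state and one bias in Section 3 of LMS.

## 9 Applications

### 9.1 Oligopoly

Let firm $i$ choose a real-valued quantity or price $a_i$ and earn $a_i(2\omega_i-\sum_jW_{ij}a_j)$ at each date, up to terms it does not control. We normalize $W_{ii}=1$ by a choice of units. This is our model with $R=(I-W)/2$. Hence $r\le1/2$ exactly when $W+W'$ is positive semi-definite, that is, when industry profit is concave.

**Corollary 2.** *In a linear Cournot or Bertrand oligopoly with concave industry profit and the attention technology of Section 4, every equilibrium is essentially linear.*

With a homogeneous good and two or more Cournot firms, every entry of $W$ is one, and $r$ equals $1/2$ exactly.

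### 9.2 Teams

Let $N$ players share the loss $\sum_t\pi_t\mathbb E[(a_t-v_t)'W(a_t-v_t)]+\sum_i\mathbb EC_i$, where $v$ is a profile of Gaussian targets and $W$ is symmetric and positive definite. Normalize $W_{ii}=1$. With $R=I-W$ and $\omega=Wv$, we have $r<1$, and the loss equals $P$ up to a constant. Theorem 4(a) then extends the theorem of Radner (1962) to sequentially chosen information.

**Corollary 3.** *Such a team cannot do better than the best profile of linear strategies.*

### 9.3 Myopic Attention in Beauty Contests

Consider one group with one type. The same linearly independent sources $\theta_1,\dots,\theta_K$ are available at each date, with total capacity $B$ per date and no cost. The target is $(1-r)v+r\bar a_t$, where $v\neq0$ lies in the span of the sources. The weights $\pi_t$ are positive and summable. All players face the same biases, so the conditional independence assumption of LMS fails when $K\ge2$.

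Let $n(s)$ be a division of $s$ units of attention that minimizes the posterior variance of $v$. Suppose it is non-decreasing in $s$ in each coordinate. The proof of Theorem 7 in LMS establishes this when $v$ has non-zero weight on every source and $|\operatorname{Cov}(\theta_j,\theta_k)|\le\operatorname{Var}(\theta_j)/(2K-3)$ for all $j\ne k$.

**Corollary 4.** *In this setting, suppose $r\le1/2$, or $K\le2$ and $\sum_tt^2\pi_t<\infty$. Then in every equilibrium each player's cumulative attention at date $t$ is almost surely*
$$\frac{n\big((1-r)Bt\big)}{1-r}.$$
*This path minimizes her loss at each date separately, so it is myopically optimal.*

Players follow the single-agent path on a clock that runs at speed $1-r$. Huo and Pedroni (2020) obtain the same discounting of precision with exogenous information.

## 10 Conclusion

In quadratic Gaussian games with divisible attention and convex costs, fixing attention in advance loses no equilibrium average actions when $r\le1/2$. No larger threshold works for all environments. Above it, symmetric interactions still single out the linear equilibrium as the only local minimum of the potential.

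Our counterexample uses infinitely many states and types. For $r>1/2$, we have not determined whether other equilibria can exist with finitely many states, outside the cases of Theorem 5, or when all players have the same sources.

## Appendix A Proofs in Section 5 (Reduction)

### A.1 Beliefs

Under any strategy, the likelihood of a history up to date $t$, relative to the state $\xi=0$, is
$$\exp\sum_{k\in K^t}\Big(X_k\theta_k-\tfrac12q_k\theta_k^2\Big). \tag{5}$$
The posterior is therefore Gaussian with covariance $(I+A_t(q))^{-1}$. The posterior mean of a Gaussian variable $g$ is
$$\sum_{k\in K^t}X_k\,\theta_k'(I+A_t(q))^{-1}g. \tag{6}$$
Since (5) is positive, the joint law of this history and the state has the same null sets as the product of their marginals.

Each $V_t$ is convex in $q$, continuous in $q$ and the type, and at most $\operatorname{Var}(y_t^*)$. So optimal plans exist and can be selected measurably in the type.

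### A.2 Proof of Lemma 1

We argue conditional on the type. Let $\psi(q)=\sum_t\pi_t\sum_{k\in K^t}u_{tk}^2q_k$. Then $\psi(q^*)=\sum_t\pi_t\ell_t'A_t(q^*)\ell_t\le\|y^*\|^2$.

Fix $q\in Q$. As $\lambda\downarrow0$, the quotient $[V_t(q^*+\lambda(q-q^*))-V_t(q^*)]/\lambda$ decreases to $-\sum_ku_{tk}^2(q_k-q_k^*)$. It is bounded above by $\operatorname{Var}(y_t^*)$. Optimality of $q^*$, convexity of $C$ and monotone convergence give
$$\psi(q^*)-\psi(q)+C(q)-C(q^*)\ge0 .$$
Thus $\psi$ is bounded, uniformly over types, and $D$ has the stated properties.

Given a strategy, let $Z_t=\sum_{k\in K^t}u_{tk}\sqrt{q_k}\,\epsilon_k$. Each $q_k$ is chosen before $\epsilon_k$ is drawn. Hence $\mathbb E[Z_t\mid\xi]=0$ and $\|Z\|^2=\mathbb E\psi(q)$. Since $y_t^*-\ell_t=\sum_ku_{tk}q_k^*\theta_k$, we have
$$\phi_t=a_t-Z_t-(y_t^*-\ell_t). \tag{7}$$
The last term is the conditional mean of the linear action. Averaging over types gives $\mathbb E[\phi\mid\xi]=\bar a-\bar a^*$.

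Next, $\ell_t-Z_t=(I+A_t(q))\ell_t-\sum_ku_{tk}X_k$. By (6) it has mean zero given the history, so it is orthogonal to $a_t$. Using (7),
$$\mathbb E[(\phi_t-h_t)(Z_t-\ell_t)]=-\mathbb EZ_t^2+\mathbb E[(y_t^*-\ell_t+h_t)\ell_t].$$
Also $a_t-y_t^*-h_t=(\phi_t-h_t)+(Z_t-\ell_t)$. Therefore
$$\mathbb E(a_t-y_t^*-h_t)^2=\mathbb E(\phi_t-h_t)^2-\mathbb EZ_t^2+\mathbb E[(2y_t^*+2h_t-\ell_t)\ell_t].$$
Sum with weights $\pi_t$ and add $\mathbb EC(q)$. As $C-\psi$ differs from $D$ by a constant, we obtain (3). ∎

### A.3 Proof of Theorem 1

Let $\mathcal G_t$ be the span of finitely many coordinates, containing every $\omega_{it}$ and every possible $\theta_k$ with $k\in K^t$. Let $\mathcal H$ be the Hilbert space of target profiles with $y_{it}\in\mathcal G_t$ and finite norm. By Lemma 1, all best responses to $y\in\mathcal H$ have the same average action $\mathcal B(y)\in\mathcal H$.

Take $y$ and $y+h$ in $\mathcal H$, with linear best responses $S$ and $\tilde S$, and let $p=\mathcal B(y+h)-\mathcal B(y)$. Write $L$ for total loss against $y+h$. Lemma 1 at $y$ gives $L(\tilde S)-L(S)\ge\|p\|^2-2\langle p,h\rangle$. Lemma 1 at $y+h$ gives $L(S)-L(\tilde S)\ge\|p\|^2$. Adding yields $\|p\|^2\le\langle p,h\rangle$, so the map $y\mapsto2\mathcal B(y)-y$ is non-expansive.

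The equilibrium condition $y=\omega+R\mathcal B(y)$ is equivalent to
$$y=(2I-R)^{-1}\big[2\omega+R(2\mathcal B(y)-y)\big].$$
For $x\neq0$ in $\mathbb R^N$, we have $|(2I-R)x|^2-|Rx|^2\ge4(1-r)|x|^2>0$. So $(2I-R)^{-1}R=R(2I-R)^{-1}$ has norm below one, and there is exactly one solution in $\mathcal H$. It gives a linear equilibrium.

It remains to show that a non-adaptive equilibrium has its targets in $\mathcal H$. On square-integrable functions of $\xi$, let $\Pi_{it}$ condition first on group $i$'s history at date $t$ and then on $\xi$. This operator is self-adjoint, with $0\le\Pi_{it}\le I$. Without adaptation, (6) shows that it maps $\mathcal G_t$ into itself, and so it also preserves $\mathcal G_t^\perp$.

In equilibrium $\bar a_t=\Pi_t(\omega_t+R\bar a_t)$. The component $x$ of $\bar a_t$ orthogonal to $\mathcal G_t$ thus satisfies $x=\Pi_tRx$. Since $\Pi_t^2\le\Pi_t$, we get $\mathbb E|x|^2\le\mathbb E[x'Rx]\le r\,\mathbb E|x|^2$. Hence $x=0$. ∎

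## Appendix B Proof of Theorem 2 (Uniqueness)

**Lemma 2.** *An equilibrium with $\phi_i=0$ and $D_i=0$ almost surely, for every $i$, is essentially linear.*

*Proof.* Clearly $p=0$. By the remark on null sets in A.1, the affine function (1) vanishes identically for almost every history. So $f_t=0$ and
$$\sum_{k\in K^t}u_{tk}(q_k-q_k^*)\theta_k=0. \tag{8}$$
Fix such a path $q$. A player of the same type who commits to it and plays $\sum_ku_{tk}X_k$ has $\phi=0$ and $D=0$. By (3), her loss against $y_i^*$ is minimal. That loss is at least $\sum_t\pi_tV_t(q)+C_i(q)$, so $q$ is an optimal plan. ∎

Now take an equilibrium with $r\le1/2$. Its targets are $y^*+h$, with $h=Rp$. Comparison with the linear strategy gives $\|\phi_i-h_i\|^2+\mathbb ED_i\le\|h_i\|^2$, and summing yields (4). Since $\|\phi_i\|^2=\|p_i\|^2+\|\phi_i-p_i\|^2$, it follows that $\phi_i=p_i$ and $D_i=0$ almost surely. By A.1, for almost every history the affine function (1) equals $p_{it}$ at almost every state.

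Consider the following deviation. The player privately simulates a complete run of her strategy, with her own type but an independent fictitious state. This produces a path $\hat q$ and intercepts $\hat f_t$. She then pays attention $(\hat q+q^*)/2$ and plays $\hat f_t/2+\sum_ku_{tk}X_k$.

This deviation has $\phi=p_i/2$, so its actions have finite norm by (7). It has $D=0$ by convexity. Because it is not profitable, $\|p_i-h_i\|^2\le\|p_i/2-h_i\|^2$, which is $\frac34\|p_i\|^2\le\langle p_i,h_i\rangle$. Summing gives $\frac34\|p\|^2\le r\|p\|^2$. Hence $p=0$, and Lemma 2 applies. ∎

## Appendix C Proof of Theorem 3 (Sharpness)

Fix $\delta\in(1/(2r),1)$. Choose $\sigma\in(0,1/100]$ with
$$2\delta r(1-23\sigma)\ge(1+\sigma)^4. \tag{9}$$
Set $\beta=\sigma/(1+\sigma)$ and $\lambda=r\beta/2$, and fix $\gamma\in\big(\frac12,\frac1{2-\sigma}\big)$.

### C.1 The Table

A *table* $\vartheta$ consists of row scores $\zeta^1\in\mathbb R^M$, column scores $\zeta^2\in\mathbb R^M$ and entries $s\in\mathbb R^{M\times M}$, all independent standard normal. A *procedure* consists of a number $z\in[0,1/2]$ and a possibly randomized rule for the following steps.

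1. Pay attention $1-z$ to each row score and $z$ to each column score.
2. Choose $w^1,w^2\in\mathbb R_+^M$, each summing to at most $M^\gamma$. Pay attention $w_l^1+w_m^2$ to entry $s_{lm}$.
3. Pay attention $T$ to every score. Then announce an output $o$ with $1\le|o|\le1+\sigma$.

To *symmetrize* a procedure, run it on a randomly relabeled table. Permute rows and columns uniformly, exchange the roles of rows and columns with probability one half, and negate all entries with probability one half. In the last case, also negate the output. For the symmetrized version of a procedure $S$, define
$$e_S=\mathbb E\big[|o|\ \big|\ \vartheta\big],\qquad F_S=\mathbb E[o\mid\vartheta].$$
Both are invariant under permutations and transposition. In $s$, the function $e_S$ is even and $F_S$ is odd.

**Lemma 3.** *There are $M$ and $T$ such that:*

*(a) some procedure with $z=0$ and $|o|=1$ has $\mathbb EF_S^2\ge1-\sigma$;*

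*(b) every procedure with $z\ge\sigma$ has $\mathbb EF_S^2\le\sigma^2$.*

*Proof.* (a) Let $l^*$ and $m^*$ index the top row and column scores, and let $F^0=\operatorname{sign}(s_{l^*m^*})$. The standardized first-step signals are $Y_l=(\zeta_l^1+\epsilon_l)/\sqrt2$. Since $\max_l\zeta_l^1/\sqrt{2\log M}\to1$ in probability, also $Y_{l^*}/\sqrt{\log M}\to1$.

Choose $c\in(0,1)$ with $c^2>2(1-\gamma)$, which is possible because $\gamma>1/2$. Divide the row budget evenly among the rows with $Y_l>c\sqrt{\log M}$. Their expected number is at most $M^{1-c^2/2}$, which is negligible relative to $M^\gamma$. So the attention paid to row $l^*$ tends to infinity in probability.

Given $M$, the third step identifies $(l^*,m^*)$ with probability tending to one as $T\to\infty$. Let $o$ be the sign of the signal about the identified entry. Then $\mathbb E[oF^0]$ is arbitrarily close to one for large $M$ and then large $T$. Symmetrization does not change this expectation, and $\mathbb EF_S^2\ge(\mathbb E[F_SF^0])^2$.

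(b) Work with the symmetrized procedure. Let $\Omega$ collect its randomization and its signals in steps 1 and 3, and write $\zeta=(\zeta^1,\zeta^2)$. The pair $(\zeta,\Omega)$ is independent of $s$ and determines $w$.

Given $\Omega$, expand $o$ in normalized Hermite polynomials $H_\nu$ of the standardized second-step signals. The coefficients satisfy $\sum_\nu\hat o_\nu^2\le4$. By Mehler's formula,
$$\mathbb E[o\mid\zeta,\Omega,s]=\sum_\nu\hat o_\nu\sqrt{\chi_\nu}\,H_\nu(s),\qquad \chi_\nu=\prod_{l,m}\Big(\frac{w_l^1+w_m^2}{1+w_l^1+w_m^2}\Big)^{\nu_{lm}}.$$
So the coefficient of $H_\nu(s)$ in $F_S$ is $\mathbb E[\hat o_\nu\sqrt{\chi_\nu}\mid\zeta]$. It vanishes for $\nu=0$, because $F_S$ is odd. If $\nu_{lm}>0$, then $\chi_\nu\le\min(1,w_l^1)+\min(1,w_m^2)$. The Cauchy–Schwarz inequality gives
$$\mathbb EF_S^2\le4\sum_{j=1,2}\mathbb E\max_l\,\mathbb E\big[\min(1,w_l^j)\mid\zeta\big]. \tag{10}$$

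Every score receives attention at most $1-\sigma$ in step 1. Those signals are therefore a garbling of $Y=\sqrt\varrho\,\zeta+\sqrt{1-\varrho}\,\epsilon$, where $\varrho=(1-\sigma)/(2-\sigma)<1-\gamma$. The inner expectation in (10) thus equals $\mathbb E[G(Y)\mid\zeta]$ for some $0\le G\le1$. By symmetrization, $\mathbb EG\le M^{\gamma-1}$.

The hypercontractive inequality of Nelson (1973) states that, for $k>1$, the $L^k$ norm of $\mathbb E[G(Y)\mid\zeta]$ is at most the $L^{1+\varrho(k-1)}$ norm of $G(Y)$. Bounding the $k$-th power of each maximum by the sum of $k$-th powers, we obtain
$$\mathbb EF_S^2\le8\,M^{\frac1k-\frac{1-\gamma}{1+\varrho(k-1)}}.$$
The exponent is negative for large $k$. So the bound tends to zero as $M\to\infty$, uniformly in $T$ and in the procedure. ∎

### C.2 Choosing the Procedure

Fix these $M$ and $T$. Define
$$J(S)=-\mathbb E(|o|-1)^2+\lambda\big(\mathbb Ee_S^2+\mathbb EF_S^2\big).$$
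Let $S^\circ$ maximize $J(S)+10\lambda\min(z,\sigma)$ over all procedures. Write $z^\circ$, $e$ and $F$ for its parameter and its two functions.

To see that a maximizer exists, describe a rule by the joint law of $(\epsilon^1,w,\epsilon^2,\epsilon^3,o)$ when $\vartheta=0$, where $\epsilon^j$ is the noise in step $j$. The possible laws are exactly those in which $w$ and $o$ lie in their compact ranges, $\epsilon^1$ is standard normal, and $(\epsilon^2,\epsilon^3)$ is standard normal and independent of $(\epsilon^1,w)$. This set is weakly compact. For each $\vartheta$, the likelihood (5) is continuous in $z$ and these variables, and its second moment is uniformly bounded. So conditional expectations of continuous functions of $o$ depend continuously on $z$ and the law. By bounded convergence, $J$ is continuous.

Comparison with the procedure of Lemma 3(a) gives $J(S^\circ)\ge\lambda(2-11\sigma)$. Since $e^2\le1+3\sigma$,
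$$\mathbb EF^2\ge1-14\sigma. \tag{11}$$
By Lemma 3(b), $z^\circ<\sigma$.

Define the value of a procedure against $S^\circ$ by
$$U(S)=-\mathbb E(|o|-1)^2+2\lambda\,\mathbb E\big[e|o|+Fo\big].$$
It is unchanged by relabeling the table, and hence by symmetrization.

**Lemma 4.** *If $S$ has $z=z^\circ+(1-2z^\circ)x$ with $x\in[0,1/2]$, then*
$$U(S^\circ)-U(S)\ge8\lambda(1-23\sigma)\,x(1-x).$$

*Proof.* Suppose first that $z<\sigma$. Direct expansion gives
$$U(S^\circ)-U(S)=J(S^\circ)-J(S)+\lambda\,\mathbb E\big[(e_S-e)^2+(F_S-F)^2\big].$$
By the choice of $S^\circ$, this is at least $10\lambda(z-z^\circ)\ge8\lambda x$.

Suppose next that $z\ge\sigma$. By Lemma 3(b),
$$U(S)\le2\lambda\big[(1+\sigma)^2+(1+\sigma)\sigma\big]\le2\lambda(1+5\sigma).$$
By (11) and $\sigma^2\le8\lambda\sigma$, we have $U(S^\circ)\ge2\lambda(2-18\sigma)$. The difference is at least $2\lambda(1-23\sigma)$, and $4x(1-x)\le1$. ∎

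### C.3 The Game

Stage $n=1,2,\dots$ has its own table $\vartheta_n$ and two standard normal variables $\eta_{n,+}$ and $\eta_{n,-}$, all independent. It consists of three dates. The first has weight $\delta^n$ and fundamental $\eta_{n,+}+\eta_{n,-}$. The other two have weight zero.

At the first date, a player chooses shares $x_{n,+},x_{n,-}\ge0$ that sum to one. Outlet $j\in\{+,-\}$ gives attention $\sigma x_{nj}$ to $\eta_{nj}$. It also gives attention $z^\circ+(1-2z^\circ)x_{nj}$ to every row score or to every column score of $\vartheta_n$. Her type is a sequence of independent fair coins. The $n$-th coin determines which outlet carries the row scores at stage $n$, and the other outlet carries the column scores. The second and third dates are steps 2 and 3 of C.1.

The feasible set is convex and compact, so this is a game of Section 4, with $C=0$.

Consider the following strategy. Let $o_0=\pm1/(1-\lambda)$ with equal probability. At stage $n$, give all attention to outlet $j=\operatorname{sign}(o_{n-1})$, and play $|o_{n-1}|$ times the posterior mean of $\eta_{nj}$. Obtain $o_n$ by running the symmetrized $S^\circ$ on $\vartheta_n$, transposing when the chosen outlet carries the column scores.

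The choice of outlet does not use the $n$-th coin. So, given the entire state, transposition has probability one half, as symmetrization requires. The average action at stage $n\ge2$ is therefore
$$\bar a_n=\frac\beta2\sum_{j=\pm}\big(e+jF\big)(\vartheta_{n-1})\,\eta_{nj}. \tag{12}$$
The target is $y_n=\sum_jc_{nj}\eta_{nj}$, where $c_{nj}=1+\lambda(e+jF)(\vartheta_{n-1})$. At stage 1 it has the same form, with $c_{1j}=1/(1-\lambda)$. All these coefficients lie in $[1,1+\sigma]$.

### C.4 Verifying Equilibrium

Call $\mathbb E[y_n^2-(a_n-y_n)^2]$ the *gain* at stage $n$. The proposed strategy gains $\beta/(1-\lambda)^2$ at stage 1. At each later stage it gains
$$\beta\,\mathbb E\big[2|o|\,c_{n,\operatorname{sign}(o)}-o^2\big]=\beta\big(1+U(S^\circ)\big),\qquad o=o_{n-1}.$$

Take any other strategy. Let $\hat c_{nj}$ be its posterior mean of $c_{nj}$, let $x_n=\min_jx_{nj}$, and let $g(x)=\sigma x/(1+\sigma x)$. By (5), posterior beliefs are independent across the tables and the variables $\eta_{nj}$. So the gain at stage $n$ is at most $\mathbb E\sum_jg(x_{nj})\hat c_{nj}^2$.

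The second derivative of $g$ is at least $-2\sigma^2$, which implies $g(x)+g(1-x)\le\beta+2\sigma^2x(1-x)$. The gain is thus at most
$$\beta\,\mathbb E\max_j\hat c_{nj}^2+2\sigma^2(1+\sigma)^2\,\mathbb E[x_n(1-x_n)]. \tag{13}$$

Conditional on the history before stage $n$, the player's sampling of $\vartheta_n$ follows a procedure, possibly transposed, with $z=z^\circ+(1-2z^\circ)x_n$. Her signals about $\eta_{n,\pm}$ act only as randomization. Complete this procedure with the output $j\hat c_{n+1,j}$, for a $j$ that maximizes $\hat c_{n+1,j}$. Then $1+U$ equals the conditional expectation of $\max_j\hat c_{n+1,j}^2$. By Lemma 4,
$$\mathbb E\max_j\hat c_{n+1,j}^2\le1+U(S^\circ)-8\lambda(1-23\sigma)\,\mathbb E[x_n(1-x_n)].$$

Combining this with (13), the discounted gain of the deviation exceeds that of the proposed strategy by at most
$$\Big[2\sigma^2(1+\sigma)^2-8\delta\beta\lambda(1-23\sigma)\Big]\sum_n\delta^n\,\mathbb E[x_n(1-x_n)].$$
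The bracket is non-positive by (9). So the proposed strategy is an equilibrium.

Finally, $F$ has mean zero and is independent of the variables $\eta$. By (11) and (12), $\bar a_n$ is not linear in the state, so $\bar a\neq\bar a^*$. The share of its variance that remains after conditioning on all of $\eta$ is at least
$$\frac{\mathbb EF^2}{\mathbb Ee^2+\mathbb EF^2}\ge\frac{1-14\sigma}{2(1+\sigma)^2}>\frac13 .\qquad ∎$$

## Appendix D Proofs in Section 8 (Symmetric Interactions)

### D.1 The Excess Potential

Let $R$ be symmetric. Expanding squares, the total loss of a profile $S$ against the targets $\omega+Rb$ is
$$P(S)+\langle\bar a-b,R(\bar a-b)\rangle+\text{a term that depends only on }b. \tag{14}$$
Take $b=\bar a^*$ and apply Lemma 1. The excess of $P(S)$ over the potential of the linear equilibrium is
$$\Gamma(S)=\sum_i\big(\|\phi_i-p_i\|^2+\mathbb ED_i\big)+\langle p,(I-R)p\rangle\ \ge\ (1-r)\|p\|^2. \tag{15}$$
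This proves Theorem 4(a).

A strategy induces a distribution of play at every $x\in\mathbb R^d$. So we can write $\Gamma(S)=\mathbb E\rho(\xi)$, where
$$\rho(x)=\sum_{i,t}\pi_t\operatorname{Var}_x(\phi_{it})+\sum_i\mathbb E_xD_i+\sum_t\pi_t\,p_t(x)'(I-R)p_t(x)\ \ge 0.$$
Here the subscript $x$ means that the state is $x$. We set $\rho(x)=\infty$ if one of these moments fails to exist.

**Lemma 5 (Simulation).** *Let $\alpha\in(0,1)$ and $\mu\in\mathbb R^d$ satisfy $\mathbb E\rho(\alpha\xi+\mu)<\infty$. There is a profile $\tilde S$ with*
$$\tilde p(\xi)=\alpha\,p(\alpha\xi+\mu),\qquad \Gamma(\tilde S)\le\alpha^2\,\mathbb E\rho(\alpha\xi+\mu).$$

*Proof.* Each player runs her original strategy on simulated signals. When it asks for $q_k$, she pays attention $\tilde q_k=\alpha^2q_k+(1-\alpha^2)q_k^*$, which is feasible by convexity, and observes $\tilde X_k$.

Since $\tilde q_k\ge\alpha^2q_k$, she can rescale $\tilde X_k$ and add noise to obtain a draw from $\mathcal N(\alpha q_k\theta_k(\xi),q_k)$. She adds $q_k\theta_k(\mu)$ and feeds the result to the original strategy. Given $\xi$, the simulated history is then distributed as under the state $\alpha\xi+\mu$.

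Let $f_t$ be the intercept on the simulated history. She plays
$$\tilde a_t=\sum_ku_{tk}\tilde X_k+\alpha\Big[f_t+\sum_ku_{tk}(q_k-q_k^*)\theta_k(\mu)\Big].$$
Because $\tilde q-q^*=\alpha^2(q-q^*)$, formula (1) gives
$$\tilde\phi_t=\alpha\Big[f_t+\sum_ku_{tk}(q_k-q_k^*)\theta_k(\alpha\xi+\mu)\Big].$$
This is $\alpha$ times the simulated $\phi_t$. It has finite norm, and so does $\tilde a$ by (7). By convexity, $D(\tilde q)\le\alpha^2D(q)$. The lemma follows from (15). ∎

### D.2 Proof of Theorem 4(b)

Suppose $\Gamma=\Gamma(S)>0$. On an auxiliary probability space, let $(\mu_s)_{0\le s\le1}$ consist of $d$ independent standard Brownian motions. For a function $g$ on $\mathbb R^d$, write
$$(\mathcal T_sg)(x)=g\big(\sqrt{1-s}\,x+\mu_s\big).$$
If $g\ge0$ is integrable, the average of $\mathcal T_sg$ over $\xi$ is the conditional expectation of $g(\mu_1)$ at time $s$. This is a martingale in a Brownian filtration, so it has a continuous version, starting at $\mathbb Eg(\xi)$. Almost surely the two agree at all rational $s$.

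Let $M_s$ be this version for $g=\rho$. Let $\tau$ be the smaller of $1/2$ and $\inf\{s:(1-s)M_s<\Gamma\}$. By continuity, $(1-\tau)M_\tau\ge\Gamma$. Optional stopping gives
$$\Gamma=\mathbb EM_\tau\ge\Gamma\,\mathbb E\frac1{1-\tau},$$
so $\tau=0$ almost surely. Hence, almost surely, there are rationals $s\downarrow0$ with $(1-s)M_s<\Gamma$. For each of them, Lemma 5 gives a profile with lower potential and with $\tilde p=\sqrt{1-s}\,\mathcal T_sp$.

It remains to show that $\|\mathcal T_sp-p\|\to0$ almost surely along the rationals. For each integer $j$, choose $p^j$ with $\|p-p^j\|<1/j$ that is bounded and continuous and involves finitely many dates and coordinates. Then $\|\mathcal T_sp^j-p^j\|\to0$ by bounded convergence. The martingale for $g=\sum_t\pi_t|p_t-p_t^j|^2$ shows that $\|\mathcal T_s(p-p^j)\|\to\|p-p^j\|$. So the upper limit of $\|\mathcal T_sp-p\|$ is at most $2/j$, for every $j$. ∎

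### D.3 Proof of Corollary 1

Define
$$H(b)=\inf_S\big[\Gamma(S)+\langle\bar a-b,R(\bar a-b)\rangle\big].$$
Since $R$ is positive semi-definite, $\sqrt H$ is Lipschitz. By (14), the minimizers are the profiles of best responses to $b$. If $S^{n+1}$ generates $b^{n+1}$, then
$$H(b^{n+1})\le\Gamma(S^{n+1})\le H(b^n).$$
The linear equilibrium shows that $H(b^0)\le r\|b^0-\bar a^*\|^2$. With (15), this proves the first claim.

If $S$ is an equilibrium with average action $b\neq\bar a^*$, then $H(b)=\Gamma(S)>0$. By Theorem 4(b), the open set $\{H<H(b)\}$ meets every neighborhood of $b$. Along a sequence that starts in this set, $H$ stays below $H(b)$ by a fixed amount. So $b$ is not a limit point. ∎

### D.4 Proof of Theorem 5

Let $S$ be an equilibrium. We first show that
$$\|\alpha\,p(\alpha\xi)-p(\xi)\|=O(1-\alpha)\quad\text{as }\alpha\uparrow1. \tag{16}$$

Actions are posterior means of targets, so
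$$\mathbb E|\bar a_t|^2\le\sum_i\mathbb Ea_{it}^2=\mathbb E[\bar a_t'(\omega_t+R\bar a_t)].$$
As $r<1$, it follows that $\sum_i\mathbb Ea_{it}^2$ is at most a constant times $\mathbb E|\omega_t|^2$.

Any history up to date $t$ can be simulated from one observation $Y\sim\mathcal N(\xi,I/\Lambda_t)$, because $A_t(\bar q)\le\Lambda_tI$. Hence $\bar a_{it}=\mathbb E[g(Y)\mid\xi]$ for some $g$ with $\mathbb Eg^2\le\mathbb Ea_{it}^2$. This map produces a smooth function, and it multiplies Hermite components of degree $j$ by $\chi^j$, where $\chi^2=\Lambda_t/(1+\Lambda_t)$. Note that $j\chi^j\le1/(1-\chi)\le4\Lambda_t$.

Normalized Hermite polynomials in one variable satisfy $x\frac{d}{dx}H_j=jH_j+\sqrt{j(j-1)}\,H_{j-2}$. Therefore
$$\mathbb E(\xi\cdot\nabla\bar a_{it})^2\le(8d\Lambda_t)^2\,\mathbb Ea_{it}^2 .$$
The moment condition and the linearity of $\bar a^*$ give $\|\xi\cdot\nabla p\|<\infty$. Now
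$$p(\xi)-p(\alpha\xi)=\int_\alpha^1(x\cdot\nabla p)(c\xi)\,\frac{dc}c,$$
and the density of $c\xi$ relative to that of $\xi$ is at most $c^{-d}$. This proves (16).

Apply Lemma 5 with $\mu=0$. No group gains by deviating to its part of $\tilde S$, so (14) and (16) imply
$$\mathbb E\rho(\xi)\le\alpha^2\,\mathbb E\rho(\alpha\xi)+O\big((1-\alpha)^2\big).$$
By a change of variables, and because $d\le2$,
$$\alpha^2\,\mathbb E\rho(\alpha\xi)=\alpha^{2-d}\,\mathbb E\Big[\rho(\xi)\,e^{-(\alpha^{-2}-1)|\xi|^2/2}\Big]\le\mathbb E\Big[\rho(\xi)\,e^{-(1-\alpha)|\xi|^2}\Big].$$
Hence $\mathbb E\big[\rho(\xi)\big(1-e^{-(1-\alpha)|\xi|^2}\big)\big]=O((1-\alpha)^2)$. Divide by $1-\alpha$ and let $\alpha\uparrow1$. Fatou's lemma gives $\mathbb E[\rho(\xi)|\xi|^2]=0$. So $\Gamma(S)=0$, and (15) and Lemma 2 complete the proof. ∎

## Appendix E Proof of Corollary 4 (Myopic Attention)

Let $q^*$ be the stated path, which is feasible because $n$ is non-decreasing. Write $A_t=A_t(q^*)$, and define
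$$\ell_t=(1-r)\big(I+(1-r)A_t\big)^{-1}v,\qquad y_t^*=(I+A_t)\ell_t .$$
Then $y_t^*=(1-r)v+rA_t\ell_t$. So $y^*$ is the target that results when everyone follows $q^*$ and plays the posterior mean of $y^*$.

The derivative of the posterior variance of $v$ with respect to source $k$, at $n((1-r)Bt)$, is $-u_{tk}^2/(1-r)^2$. By the first-order condition for $n$, every source with positive cumulative attention maximizes $u_{tk}^2$. Since $-u_{tk}^2$ is also the derivative of the convex function $V_t$, the path $q^*$ minimizes each $V_t$ separately. It therefore defines a linear equilibrium.

By Theorem 2 or Theorem 5, every equilibrium is essentially linear, and their proofs give (8). The sources are linearly independent, so cumulative attention agrees with $q^*$ on every source with $u_{tk}\ne0$. As $\ell_t$ is a non-zero element of their span, $\max_ku_{tk}^2>0$. These sources thus include all those used by $q^*$, and they exhaust the budget. ∎
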